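# Sharp error bounds for triangulation methods in the impulsive control of quantum spin systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the triangulation method of Sridharan and James computes minimum times when the controls are impulsive. The method needs a bounded control set, so the amplitude must be limited and may also be penalized. We consider systems with a closed control subgroup and a first order controllability property, and targets with smooth boundary. For every such regularization we bound the error by the sum of two explicit quantities. We then construct a two spin problem on which this bound is attained for every regularization. The construction requires a transversality property of the mesh, which all lattices in exponential coordinates have. On this problem the scheme with amplitude bound $M$ and mesh size $h$ converges if and only if $M\to\infty$ and $Mh\to0$, and its best order is $2/7$. A quadratic penalty raises the order to $1/3$ and a linear one to $2/5$. No penalty on the amplitude does better.

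## 1. Introduction

In NMR and in gate synthesis the applied fields are often much stronger than the couplings between spins. Time optimal control of such systems is therefore commonly posed with unbounded controls, which act as instantaneous pulses [2]. The resulting minimum time is known in closed form only in special cases.

Sridharan and James [1] compute value functions for spin systems by triangulating the special unitary group and solving a discrete Hamilton-Jacobi-Bellman equation. They prove convergence for a fixed compact control set, assuming that the boundary condition is attained. Their motivating example has an unbounded control, however, and they leave both impulsive controls and error bounds to later work. To bring an impulsive problem within their framework one must bound the amplitude, perhaps charge for it in the running cost, and relax these restrictions as the mesh size $h$ tends to zero.

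In this article we find the exact worst case accuracy of that procedure. Two errors compete. Slow pulses waste time. Fast pulses create numerical diffusion, which the discrete controller can exploit: it shakes a control back and forth, waits to see which of two routes the noise has shortened, and beats the true minimum time. For an amplitude $r\le M$ and three common penalties, the outcome when $Mh\le1$ is as follows.

| Penalty | Error | Best $M$ | Best order |
|---|---|---|---|
| none | $M^{-2/3}+(Mh)^{1/2}$ | $h^{-3/7}$ | $2/7$ |
| $(r/M)^2$ | $M^{-2/3}+(Mh)^{2/3}$ | $h^{-1/2}$ | $1/3$ |
| $r/M$ | $M^{-2/3}+Mh$ | $h^{-3/5}$ | $2/5$ |

Theorem 1 gives the upper bound for an arbitrary penalty under hypothesis (H) of Sec. 2. Theorem 2 gives the matching lower bound on one two spin problem, for meshes satisfying condition (N) of Sec. 5. The order $2/5$ cannot be exceeded there by any penalty.

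For bounded controls and Lipschitz solutions, monotone schemes of the type in [3] have order $1/2$ [4]. This argument has been carried over to compact Lie groups [5], and order one holds under further regularity [6]. Impulsive problems have been discretized when the total variation of the input has a fixed bound [7] or when impulses carry a cost [8]. Here the impulses are free and unlimited in number, and we know of no earlier rate for the scheme in that case.

Several ingredients come from earlier work. Haselgrove, Nielsen and Osborne [9] showed that time optimal two spin gates may need infinitely many pulses, and found a quadratic loss for finitely many. Penalizing total variation to suppress chattering is studied in [10]. The balance that produces the exponent $2/3$ is that of Müller [11], and a square root error at a kink carried along characteristics is the mechanism of [12]. Our lower barrier is a mollified subsolution, as in [13].

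The problem is described in Sec. 2. Sec. 3 treats the regularity of the value function and approximation by short pulse sequences. The scheme and the upper bound are in Sec. 4, the example and the lower bound are in Sec. 5, and Sec. 6 discusses the scope of the results.

## 2. Problem Description

### 2.1 System Description

Let $\mathbf G=SU(2^n)$, with Lie algebra $\mathfrak g$. We use the inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$, its norm $|\cdot|$ and the associated bi-invariant distance $d$. An element $X\in\mathfrak g$ acts on functions by $X\phi(U)=\frac{d}{ds}\phi(e^{sX}U)|_{s=0}$, and gradients are regarded as elements of $\mathfrak g$ accordingly. The system is

$$\dot U=f(v)U,\qquad f(v)=X_0+\sum_{k=1}^m v_kX_k, \tag{1}$$

where $v$ is piecewise constant with values in $\mathbb R^m$ and $|v|=\max_k|v_k|$. The solution starting at $I$ is the *propagator*. Two trajectories with the same control stay at a constant distance from each other.

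Let $\mathbf K$ be the subgroup generated by the elements $e^{sX_k}$, $k\ge1$. Let $\mathfrak k$ be its Lie algebra and put $\mathcal O=\{k^{-1}X_0k:k\in\mathbf K\}$. We assume throughout:

**(H)** $\mathbf K$ is closed, and every element of $\mathfrak g$ is an element of $\mathfrak k$ plus a nonnegative linear combination of elements of $\mathcal O$.

This holds for the system $\dot U=(I_z+vI_x)U$ of [1], and for two coupled spins with full local control.

### 2.2 Problem Formulation

The target $\mathcal T$ is the closure of a nonempty open set with smooth boundary. For small $\delta$, each of its points therefore lies in a closed ball of radius $\delta$ contained in $\mathcal T$. Let $T(U)$ be the infimum of the times needed to steer $U$ to $\mathcal T$, with no bound on $v$. As in [1], we work with the normalized minimum time $S=1-e^{-T}$.

**Definition 1 (Penalty).** A penalty is a function $g:[0,\infty)\to[0,\infty]$ such that $g(0)=0$ and the set $\{r>0:g(r)<\infty\}$ is nonempty and bounded.

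The regularized problem has running cost $1+g(|v|)$, and only controls with $g(|v|)<\infty$ are admitted. The hypercube $|v|\le M$ corresponds to $g=0$ on $[0,M]$ and $g=\infty$ elsewhere. Given a mesh size $h\le1$, set

$$\mu=\inf_{r>0}\frac{1+g(r)}{r},\qquad \gamma=\sup_{r>0}\min\Big\{\sqrt{hr},\ \frac{hr}{g(r)}\Big\}, \tag{2}$$

with $hr/0=\infty$. Here $\mu$ is the cost of a pulse of unit area, and $\gamma$ will measure the profit available from numerical diffusion. By definition,

$$\mu r\le 1+g(r),\qquad hr\le\gamma^2+\gamma g(r). \tag{3}$$

We also have

$$\min\{1,h/2\mu\}\le\gamma\le\max\{\sqrt{2h/\mu},\,2h/\mu\}. \tag{4}$$

For the first inequality, take $r$ with $1+g(r)\le2\mu r$. For the second, note that $g(r)\ge\mu r/2$ when $r\ge2/\mu$. Distinguishing the cases $\mu\ge h^{3/5}$ and $\mu<h^{3/5}$ now gives

$$\mu^{2/3}+\min\{1,\gamma\}\ge\tfrac12h^{2/5}. \tag{5}$$

Positive constants $c,C$ may change from line to line. They never depend on $h$ or $g$.

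## 3. Regularity of the Value Function and Pulse Sequences

**Definition 2 (Sequence).** An $N$-sequence is a product $k\,e^{t_Nw_N}\cdots e^{t_1w_1}$ with $k\in\mathbf K$, $w_i\in\mathcal O$ and $t_i\ge0$. Its duration is $\sum t_i$.

Such a product consists of $N$ periods of free drift and $N+1$ instantaneous pulses from $\mathbf K$. Products of sequences are sequences. By the Lie-Trotter formula, every propagator at time $t$ is a limit of sequences of duration $t$.

**Lemma 1.**

(a) *There are $N_0$ and $C_1$ such that every $\Gamma\in\mathbf G$ is an $N_0$-sequence of duration at most $C_1d(\Gamma,I)$.*

(b) *Let $\mu\le1$, and let $\Gamma$ be an $N$-sequence of duration $t$. There is a control whose propagator ends within $CN\mu$ of $\Gamma$ and which vanishes for a total time $t$. Over the remaining time it satisfies $\int(1+g(|v|))\le CN\mu$ and $\int|v|\le CN$.*

*Proof.* (a) Apply (H) to the vectors of a basis of $\mathfrak g$ and to their negatives. This gives $w_1,\dots,w_q\in\mathcal O$ and continuous, positively homogeneous maps $y\mapsto y_{\mathfrak k}\in\mathfrak k$ and $t_j(y)\ge0$ such that $y=y_{\mathfrak k}+\sum t_j(y)w_j$. Then

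$$\Phi(y):=\log\big(e^{y_{\mathfrak k}}e^{t_q(y)w_q}\cdots e^{t_1(y)w_1}\big)=y+O(|y|^2).$$

For small $z$, the map $y\mapsto z+y-\Phi(y)$ sends the ball $|y|\le2|z|$ to itself. Brouwer's theorem gives a solution of $\Phi(y)=z$ in that ball. For general $\Gamma$, cut a minimizing geodesic into a bounded number of short arcs.

(b) By Chow's theorem and compactness, each element of $\mathbf K$ is a product of boundedly many factors $e^{sX_j}$ with bounded $|s|$. Fix $r$ with $1+g(r)\le2\mu r$. Replace each such factor by the control $v_j=r\operatorname{sign}s$, applied for time $|s|/r$. This costs at most $2\mu|s|$ and changes the factor by at most $|X_0||s|/r\le C\mu$. The errors add because $d$ is bi-invariant. $\square$

We need an auxiliary value function that carries half of the penalty:

$$S_g(U)=\inf_v\int_0^{t_U(v)}e^{-s}\big(1+\tfrac12g(|v|)\big)\,ds,$$

where $t_U(v)\in[0,\infty]$ is the time of entry into the interior of $\mathcal T$.

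**Lemma 2.** *The function $T$ is bounded and Lipschitz, and $T(kU)=T(U)$ for $k\in\mathbf K$. The function $S_g$ is upper semicontinuous, $S\le S_g\le1$, and*

$$|S_g(U)-S_g(U')|\le C\big(d(U,U')+\mu\big).$$

*Proof.* The time of entry into an open set is upper semicontinuous in $U$, so the same is true of $S_g$. The zero control gives $S_g\le1$, and we may therefore assume that $\mu$ is small.

From a point within distance $D$ of $\mathcal T$, use Lemma 1 to aim at the centre of a nearby ball of radius $C\mu$ inside $\mathcal T$. This enters the interior at cost at most $C(D+\mu)$. Now apply a nearly optimal control for $U$ from the point $U'$. When the first trajectory enters $\mathcal T$, append this correction with $D=d(U,U')$. This proves the estimate.

The same argument with $\mu\to0$ shows that $T$ is bounded and Lipschitz. It is $\mathbf K$-invariant because elements of $\mathbf K$ are sequences of duration zero. $\square$

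The next two lemmas are tools for shortening a sequence. The first adds control of the area to a signed sum estimate of the type in [14]. Stationary random walks are used for a related purpose in [15].

We use the following theorem of Stromquist and Woodall [16]. Given $q$ finite nonatomic measures on an interval and $\alpha\in[0,1]$, some union of at most $q$ subintervals carries exactly the fraction $\alpha$ of each measure.

**Lemma 3.** *For each $D$ there is $C$ with the following property. If $l\ge C$ and $b_1,\dots,b_l$ lie in the unit ball of $\mathbb R^D$, there are $\epsilon_i\in[-1,1]$, at least $l/8$ of them equal to $-1$, whose partial sums $s_j=\sum_{i\le j}\epsilon_ib_i$ satisfy*

$$|s_j|\le C,\qquad s_l=0,\qquad \Big|\sum_j s_{j-1}\wedge s_j\Big|\le C.$$

*Proof.* Set aside, one after another, $L$ groups of vectors. Each group is a basis of maximal volume, chosen from the vectors not yet set aside, for their span. The integer $L=L(D)$ is fixed below.

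Among the remaining vectors choose one more basis of maximal volume, and use it for coordinates. By Cramer's rule, each remaining vector has coefficients in $[-1,1]$ with respect to this basis and with respect to each group. If all remaining vectors vanish, the lemma is trivial. Until the last step we consider only the remaining vectors, in their original order.

Let $z_0$ be uniform in the coordinate cube $Q$ of half side $D$. At step $j$ choose a fair random sign. Let $\epsilon_j$ be that sign if it keeps $z_j=z_{j-1}+\epsilon_jb_j$ in $Q$, and let $\epsilon_j=0$ otherwise. The transition kernel is symmetric. Hence $z_j$ is uniform and the pair $(z_{j-1},z_j)$ is exchangeable, so

$$\mathbb E\,z_{j-1}\wedge z_j=0,\qquad \mathbb P(\epsilon_j=-1)\ge\tfrac12\big(1-\tfrac1{2D}\big)^D\ge\tfrac14 .$$

Put $H_j=(z_{j-1}\wedge z_j,\mathbf 1_{\epsilon_j=-1})$. By Carathéodory's theorem, $\mathbb E\sum H_j$ is a convex combination of the values of $\sum H_j$ on boundedly many realizations.

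Spread each $H_j$ over $[j-1,j]$. Apply the Stromquist-Woodall theorem to the positive and negative parts of all coordinates in all these realizations. Do this once for each weight, each time on the part of the interval not yet used. After rounding endpoints to integers, we obtain a partition of the indices into boundedly many intervals, each assigned to one realization. The sum of the assigned $H_j$ is $\mathbb E\sum H_j+O(1)$.

On each interval use the $\epsilon_j$ of its realization. There $s_j-z_j$ is a constant vector with bounded coordinates. The sums of $s_{j-1}\wedge s_j$ and $z_{j-1}\wedge z_j$ over the interval thus differ by $O(1)$. So the partial sums and the area are bounded, and at least $(l-LD)/4-O(1)$ coefficients equal $-1$.

The final sum $s$ has coordinates bounded by some $C'(D)$ that does not depend on $L$. Take $L\ge DC'$, and represent $-s/L$ in each group, with coefficients in $[-1,1]$. Inserting these boundedly many terms makes the total zero. It changes the partial sums and the area by $O(1)$. $\square$

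**Lemma 4.** *Every sequence of duration $t\le t_0$ lies, for each $N\ge1$, within $C(t_0)N^{-2}$ of an $N$-sequence of duration $t$.*

*Proof.* We show that a sequence with $N'$ factors, $N'$ large, can be shortened to at most $15N'/16$ factors with error $CN'^{-2}$. Repeating this and summing a geometric series proves the lemma, which is trivial for bounded $N$.

Let $\Gamma_i=e^{t_iw_i}\cdots e^{t_1w_1}$. Select the $l=\lceil N'/2\rceil$ shortest factors, for which $t_i\le2t_0/N'$, and put $a_i=t_i\Gamma_i^{-1}w_i\Gamma_i$. Renumber them $1,\dots,l$ in order. Replacing their durations by $(1+\epsilon_i)t_i$ multiplies the sequence on the right by $e^{\epsilon_la_l}\cdots e^{\epsilon_1a_1}$.

Apply Lemma 3 to the vectors $(a_i,t_i)$, scaled by $cN'$. The duration is preserved and at least $N'/16$ factors disappear. The sums $y_j=\sum_{i\le j}\epsilon_ia_i$ satisfy

$$y_j=O(1/N'),\qquad y_l=0,\qquad \sum_j[y_j,y_{j-1}]=O(N'^{-2}).$$

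Since $y_0=y_l=0$, the multiplier is the ordered product of the $l$ terms

$$e^{-y_j}e^{y_j-y_{j-1}}e^{y_{j-1}}=I+\tfrac12[y_j,y_{j-1}]+O(N'^{-3}).$$

Each term is $I+O(N'^{-2})$, so the product is $I+\frac12\sum[y_j,y_{j-1}]+O(N'^{-2})=I+O(N'^{-2})$. $\square$

## 4. Approximating the Impulsive Value Function via Triangulations

### 4.1 Setup for Discretization

Fix $\kappa>0$. For each small $h$, let $\mathbf G_h$ be a finite set of nodes that meets every ball of radius $\kappa h$. For distinct nodes $x,y$ let $q(x,y|f)\ge0$ be rates that vanish when $d(x,y)>\kappa h$ and satisfy

$$\sum_yq(x,y|f)\le\frac{\kappa|f|}{h},\qquad \Big|\sum_yq(x,y|f)\log(yx^{-1})-f\Big|\le\kappa h|f|. \tag{6}$$

Write $L_f\phi(x)=\sum_yq(x,y|f)(\phi(y)-\phi(x))$. The scheme is

$$V(x)=\inf_v\big\{1+g(|v|)+L_{f(v)}V(x)\big\}\quad(x\notin\mathcal T),\qquad V(x)=0\quad(x\in\mathcal T). \tag{7}$$

The method of [1] is the case in which $q$ is $|f|/h$ times the barycentric coordinates of $e^{hf/|f|}x$. (We read the factor $f$ in its transition probabilities as $|f|$.) Condition (6) then holds if the simplices have diameter $O(h)$ in charts with uniformly bounded second derivatives. Rates satisfying (6) also exist on every $h$-dense node set, since each vector of length $h$ is then a convex combination of the vectors $\log(yx^{-1})$ with $d(x,y)\le5h$.

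For small $\Delta t$, put $\tilde p(x,y|v)=\Delta t\,q(x,y|f(v))$ and give the remaining probability to $x$. Then (7) takes the form used in [1],

$$V(x)=\frac1{1+\Delta t}\inf_v\Big\{\sum_y\tilde p(x,y|v)V(y)+(1+g(|v|))\Delta t\Big\}.$$

The right side is a monotone contraction. Hence (7) has a unique solution, $0\le V\le1$, and lowering $g$ lowers $V$. Taylor's formula and (6) give

$$|L_f\phi-f\phi|\le Ch|f|\,\|\phi\|_{C^2}. \tag{8}$$

Given a control, let $\xi_s$ be the Markov chain with generator $L_{f(v(s))}$, and let $U(s)$ be the trajectory of (1), both started at a node $x$. The inequality $V\le1+g(|v|)+L_{f(v)}V$ holds at every node, including those in $\mathcal T$. Dynkin's formula therefore gives

$$V(x)\le\int_0^te^{-s}(1+g(|v|))\,ds+e^{-t}\,\mathbb EV(\xi_t). \tag{9}$$

The function $(s,y)\mapsto|y-U(s)|^2$ is annihilated by $\partial_s+f$. Applying (8) to it yields

$$\mathbb E\,d(\xi_t,U(t))^2\le Ch\int_0^t|f|\,ds. \tag{10}$$

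### 4.2 Convergence of the Approximation

**Lemma 5.** *At every node, $V\ge S_g-C(\mu+\sqrt h+\gamma)$.*

*Proof.* Let $\mu+\sqrt h\le\rho$ with $\rho$ small. Put $\phi(U)=\int S_g(Uz)\,\chi_\rho(z)\,dz$, where $\chi_\rho$ is a standard mollifier supported within $\rho$ of $I$. By Lemma 2,

$$|\phi-S_g|\le C\rho,\qquad \|\phi\|_{C^2}\le C/\rho,\qquad \phi\le C\rho\ \text{ on }\mathcal T.$$

For a constant control $v$ and every $U$,

$$S_g(U)\le(1-e^{-t})\big(1+\tfrac12g(|v|)\big)+e^{-t}S_g(e^{tf}U).$$

Right translations preserve this inequality, so it holds for $\phi$. Differentiating at $t=0$ and using (8), we find

$$\phi-L_f\phi\le1+\tfrac12g(|v|)+C_2h(1+|v|)/\rho .$$

Choose $\rho=\mu+\sqrt h+2C_2\gamma$; if this is not small there is nothing to prove. By (3), $C_2h|v|/\rho\le\frac12\gamma+\frac12g(|v|)$. Thus $\tilde\phi=\phi-C\rho$ satisfies $\tilde\phi\le1+g(|v|)+L_f\tilde\phi$ for all $v$, and $\tilde\phi\le0$ on $\mathcal T$.

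A positive maximum of $\tilde\phi-V$ would occur at a node outside $\mathcal T$. There $L_f\tilde\phi\le L_fV$ for all $v$, and (7) would give $\tilde\phi\le V$, a contradiction. $\square$

**Lemma 6.** *For every node $x$ and every $N$-sequence $\Gamma$ of duration $t\le t_0$,*

$$V(x)\le1-e^{-t}+C(t_0)\big(d(\Gamma x,\mathcal T)+N\mu+\sqrt{Nh}\big).$$

*Proof.* We may assume that $\mu$ is small. Use the control of Lemma 1(b) in (9) and (10). The final state $\xi$ of the chain satisfies

$$V(x)\le1-e^{-t}+CN\mu+\mathbb EV(\xi),\qquad \mathbb E\,d(\xi,\Gamma x)\le C(N\mu+\sqrt{Nh}). \tag{11}$$

It remains to show that

$$E_0:=\max_{y\in\mathbf G_h}\big(V(y)-C_1d(y,\mathcal T)\big)^+\le C(\mu+\sqrt h).$$

Let $\delta$ be a large fixed multiple of $\mu+\sqrt h$. Given a node $x$, choose a ball of radius $\delta$ in $\mathcal T$ whose centre $z$ satisfies $d(x,z)\le d(x,\mathcal T)+\delta$. Apply (11) to the sequence of Lemma 1(a) that takes $x$ to $z$. Then $\mathbb E\,d(\xi,z)\le\delta/2$, so $\mathbb P(\xi\notin\mathcal T)\le1/2$. Hence

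$$V(x)\le C_1d(x,\mathcal T)+C\delta+E_0/2 .$$

Maximizing over $x$ gives $E_0\le2C\delta$. $\square$

**Theorem 1.** *Assume (H) and (6). For all small $h$ and every penalty $g$,*

$$-C(\mu+\sqrt h+\gamma)\le V-S\le C(\mu^{2/3}+h^{2/5})\quad\text{on }\mathbf G_h.$$

*In particular, $\max_{\mathbf G_h}|V-S|\le C\min\{1,\mu^{2/3}+\gamma\}$.*

*Proof.* The first inequality follows from Lemma 5 and $S_g\ge S$. For the second, assume $\mu\le1$. Approximate a nearly optimal propagator by a sequence, shorten it with Lemma 4, and apply Lemma 6. This gives

$$V-S\le C(N^{-2}+N\mu+\sqrt{Nh})\quad\text{for all }N\ge1.$$

Take $N=\lceil\min\{\mu^{-1/3},h^{-1/5}\}\rceil$. The last assertion follows from (5). $\square$

## 5. A Two Spin Example

### 5.1 The System, the Mesh and the Target

Let $\sigma_1,\sigma_2,\sigma_3$ be the Pauli matrices, and let $I_x,I_y,I_z$ be their multiples by $-i/2$. For a real $3\times3$ matrix $Q$ put $\Sigma(Q)=-\frac i2\sum Q_{ab}\,\sigma_a\otimes\sigma_b$, so that $|\Sigma(Q)|=|Q|$. Write $\Sigma_1=-\frac i2\sigma_1\otimes\sigma_1$. On $SU(4)$ take

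$$X_0=A+B,\qquad A=\Sigma(J),\quad J=\operatorname{diag}(3,2,1),\quad B=1\otimes I_x,$$

$$X_1=I_x\otimes1,\qquad X_2=I_y\otimes1,\qquad X_3=1\otimes I_z. \tag{12}$$

Thus the first spin is fully controlled, while the second has a fixed transverse field and a controlled detuning. We have $\mathbf K=SU(2)\otimes e^{\mathbb RI_z}$, $X_0\perp\mathfrak k$ and $|X_0|^2=15$. Conjugation by $\sigma_3\otimes\sigma_3\in\mathbf K$ shows that $A-B\in\mathcal O$.

To check (H), note that $\mathcal O$ has mean zero under Haar measure, so the convex cone it generates is a subspace. Averaging over the first spin shows that this subspace contains $1\otimes I_x$ and $1\otimes I_y$. It then contains $\Sigma(RJ)$ for all $R\in SO(3)$, and these span all couplings.

Put $P=X_0-5\Sigma_1$, which is nonzero. We make the following assumption on the mesh.

**(N)** There are a nonempty open set $\Omega$ and $c_0>0$ such that, for all small $h$, any distinct nodes $x,y\in\Omega$ with $d(x,y)\le\kappa h$ satisfy $|\langle P,\log(yx^{-1})\rangle|\ge c_0h$.

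The simulations in [1] triangulate the Lie algebra. The next lemma shows that every regular mesh of that kind qualifies.

**Lemma 7.** *Let $\Lambda\subset\mathfrak g$ be a lattice, and let $\exp$ be a diffeomorphism on a nonempty open set $\mathcal U\subset\mathfrak g$. If the nodes in $\exp\mathcal U$ are the points $\exp(\mathcal U\cap h\Lambda)$, then (N) holds.*

*Proof.* After shrinking $\mathcal U$, neighbouring nodes have the form $e^Y$ and $e^{Y+hz}$, with $z$ in a fixed finite subset of $\Lambda\setminus\{0\}$. Moreover,

$$\langle P,\log(e^{Y+hz}e^{-Y})\rangle=h\sum_{j\ge0}\frac{\langle P,\operatorname{ad}_Y^jz\rangle}{(j+1)!}+O(h^2).$$

The series is analytic in $Y$. If it vanished identically, each homogeneous term would vanish, and $P$ would be orthogonal to the adjoint orbit of $z$. That orbit spans the simple algebra $\mathfrak g$, so this is impossible. Hence some $Y\in\mathcal U$ makes all of these finitely many series nonzero, and a small neighbourhood of $e^Y$ serves as $\Omega$. $\square$

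Conditions (1), (6) and (N) are invariant under right translation. We may therefore assume that $I\in\Omega$; in general the target below is translated to the right by a point of $\Omega$.

Fix a gate $c_3\notin\mathbf K$. Choose $\tau>0$ small, and then $\delta>0$ much smaller. Define

$$\Gamma_1(t)=e^{tX_0},\qquad \Gamma_2(t)=e^{\tau(A-B)}e^{(t-\tau)X_0},$$

$$\nu_1=X_0/|X_0|,\qquad \nu_2=\Sigma_1,\qquad c_j=e^{\delta\nu_j}\Gamma_j(2\tau)\quad(j=1,2).$$

Let $\mathcal T_j$ be the closed ball of radius $\delta$ about $c_j$, and set

$$\mathcal T=\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3 .$$

The balls are disjoint because $\Gamma_1(2\tau)\ne\Gamma_2(2\tau)$. We study the error near the two points $I$ and $U_1=e^{-\tau'A}c_3$, where $\tau'=\tau+\delta/|A|$.

The function $\theta_1(U)=d(U,\mathbf K)$ changes at rate at most $|X_0|$ along (1). Since $\tau$ is small, $\mathcal T_3$ cannot be reached from $I$ within time $2\tau$. Likewise, $\mathcal T_1\cup\mathcal T_2$ cannot be reached from $U_1$ within that time.

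We also use a standard device from the theory of two qubit gates (see [9]). The automorphism $\Theta(U)=(\sigma_2\otimes\sigma_2)\bar U(\sigma_2\otimes\sigma_2)$ fixes the local generators and changes the sign of each $\Sigma(Q)$. Put $Y(U)=\Theta(U)^{-1}U$. Along any curve with $\dot U=fU$,

$$Y^{-1}\dot Y=2\,U^{-1}f^\perp U, \tag{13}$$

where $f^\perp$ is the orthogonal projection of $f$ onto the couplings. For the system (12), $f^\perp=A$.

### 5.2 The Cost of Slow Pulses

**Lemma 8.** *If $\mu$ is small, then $S_g(U_1)\ge S(U_1)+c\mu^{2/3}$.*

*Proof.* For $t$ slightly larger than $\tau$, the point $e^{tA}U_1$ is interior to $\mathcal T_3$. Alternating $A+B$ and $A-B$ approximates $e^{tA}$ by sequences of duration $t$. Hence $S(U_1)\le1-e^{-\tau}$.

Consider a control whose cost in the definition of $S_g(U_1)$ is at most $1-e^{-\tau}+\varepsilon$. We show that $\varepsilon\ge c\mu^{2/3}$, and may assume that $\varepsilon$ is small. The trajectory then enters $\mathcal T_3$ at a time $t_1<2\tau$.

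Its propagator $\Gamma(t_1)$ is within $\delta$ of $e^{\tau'A}$. Prolong $\Gamma$ along a geodesic, at speed at most $|A|$, so that it reaches $e^{\tau'A}$ at time $t_2=t_1+\delta/|A|$. Put

$$\alpha=\tau'/t_2,\qquad Z(s)=Y(\Gamma(s))e^{-2\alpha sA}.$$

Then $Z(0)=Z(t_2)=I$, and (13) gives $|Z^{-1}\dot Z+2\alpha A|\le2|A|$. Square this and integrate over $[0,t_2]$. Using $\int\dot Z=0$ and Wirtinger's inequality, we obtain

$$4|A|^2t_2(1-\alpha^2)\ge\int|\dot Z|^2+4\alpha\int\langle A,(Z^{-1}-I)\dot Z\rangle\ge\Big(1-\frac{4\tau'|A|}\pi\Big)\int|\dot Z|^2 .$$

The last factor exceeds $1/2$, since $\tau'$ is small. Thus $\alpha\le1$, that is, $t_1\ge\tau$. The bound on the cost now gives

$$t_1-\tau+\int_0^{t_1}g(|v|)\le C\varepsilon,\qquad 1-\alpha\le C\varepsilon,\qquad \int_0^{t_2}|\dot Z|^2\le C\varepsilon. \tag{14}$$

On $[0,t_1]$ write $\Gamma=(K_1\otimes K_2)W$, where the local factor is the propagator of $B+\sum v_kX_k$. Let $R_1,R_2\in SO(3)$ be the rotations induced by $K_1,K_2$. Then $\dot W=wW$ with $w=\Sigma(Q)$ and $Q=R_1^TJR_2$. Also $|\dot Z|=2|W^{-1}\dot W-\alpha A|$.

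By (14), $\int|W^{-1}\dot W-A|^2\le C\varepsilon$. Hence $|W(s)-e^{sA}|\le C\sqrt\varepsilon$, and so $|W^{-1}AW-A|\le C\sqrt\varepsilon$. Since $|w-A|=|W^{-1}\dot W-W^{-1}AW|$, it follows that $\int|Q-J|^2\le C\varepsilon$.

Let $u=R_2e_2$, a unit vector. From $Q^TQ=R_2^TJ^2R_2$ we get

$$|(5u_1,0,-3u_3)|=|(Q^TQ-J^2)e_2|\le6|Q-J|.$$

Therefore

$$\int_0^\tau\big(1-u_2^2+g(|v|)\big)\,ds\le C\varepsilon. \tag{15}$$

The equation $\dot u=(e_1+v_3e_3)\times u$ gives $\dot u_3=u_2$ and $|\dot u_2|\le1+|v|$. On any interval of length $\mu^{1/3}$, at least one of the following cases occurs.

1. We have $|u_2|\ge1/2$ throughout. Then $u_3$ is monotone with speed at least $1/2$, so $\int(1-u_2^2)\ge\int u_3^2\ge\mu/48$.
2. We have $|u_2|\le3/4$ throughout. Then $\int(1-u_2^2)\ge\frac7{16}\mu^{1/3}$.
3. On some subinterval $|u_2|$ passes between $1/2$ and $3/4$ while staying in that range. By (3), on this subinterval
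$$\tfrac14\le\int(1+|v|)\le\frac2\mu\int(1+g)\le\frac C\mu\int(1-u_2^2+g).$$

Each such interval contributes at least $c\mu$ to (15), and $[0,\tau]$ contains $c\mu^{-1/3}$ disjoint ones. $\square$

### 5.3 The Gain from Numerical Diffusion

The two sequences $\Gamma_1(2\tau)$ and $\Gamma_2(2\tau)$ begin with the same period of free drift. We first check that both are optimal from $I$.

**Lemma 9.** $T(I)=2\tau$.

*Proof.* Both sequences end in $\mathcal T$, so $T(I)\le2\tau$. As $X_0\perp\mathfrak k$ and $\tau,\delta$ are small, $\theta_1(c_1)=2\tau|X_0|+\delta$. Hence $\theta_1\ge2\tau|X_0|$ on $\mathcal T_1$, and reaching $\mathcal T_1$ takes time at least $2\tau$.

Let $\omega\in\bigwedge^2\mathbb C^4$ be the exterior product of an orthonormal basis of the $+1$ eigenspace of $\sigma_1\otimes\sigma_1$. Let $\theta_2(U)$ be half the angle between $\omega$ and $Y(U)\omega$, measured in the real inner product.

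By (13), $\theta_2$ changes no faster than the largest modulus of a sum of two eigenvalues of $f^\perp$. For a traceless $4\times4$ skew-Hermitian matrix this is at most its norm, so $\theta_2$ is $1$-Lipschitz. The eigenvalues of $iA$ are $-3,0,1,2$, so along (1) the rate is at most $3$.

The matrices $A\pm B$ and $\Sigma_1$ commute with $\sigma_1\otimes\sigma_1$. They multiply $\omega$ by $-3i$ and $-i$ respectively, and their images under $\Theta$ multiply it by $3i$ and $i$. Thus $Y(c_2)\omega=e^{-2i(6\tau+\delta)}\omega$ and $\theta_2(c_2)=6\tau+\delta$. It follows that $\theta_2\ge6\tau$ on $\mathcal T_2$, so reaching $\mathcal T_2$ also takes time at least $2\tau$. $\square$

**Lemma 10.** *Assume (N). For all small $h$ and every penalty $g$,*

$$\max_{\mathbf G_h}|V-S|\ge c\min\{1,\gamma\}-C(\mu+\sqrt h).$$

*Proof.* The inward normal to $\mathcal T_j$ at $\Gamma_j(2\tau)$ is $\nu_j$. It commutes with $\Gamma_j(t)$, and $\langle\nu_j,X_0\rangle>0$. The implicit function theorem gives smooth functions $\phi_j$ near $I$ such that $\Gamma_j(\phi_j(U))U\in\partial\mathcal T_j$ and

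$$\phi_j(e^{sX_0})=2\tau-s,\qquad \nabla\phi_j(I)=-\nu_j/\langle\nu_j,X_0\rangle .$$

In particular, $\nabla(\phi_1-\phi_2)(I)=-P/15$.

Let $F_j=1-\chi e^{-\phi_j}$, where $\chi$ is a smooth cutoff equal to one near $I$. Put $F=(F_1+F_2)/2$ and $\psi=(F_1-F_2)/2$, so that $\min(F_1,F_2)=F-|\psi|$. Lemma 6 with $N\le2$, together with $V\le1$, gives

$$V\le F-|\psi|+C(\mu+\sqrt h)\quad\text{on }\mathbf G_h. \tag{16}$$

For small $s$ we have $F(e^{sX_0})=1-e^{s-2\tau}$ and $\psi(e^{sX_0})=0$. The gradient $\nabla\psi(I)$ is a nonzero multiple of $P$.

Let $\rho=\frac12\min\{1,\gamma\}$. By (2), there is $r$ with $hr\ge\rho^2$ and $hr\ge\rho g(r)$. For a small constant $\eta$, fixed below, set

$$\beta=\eta\rho,\qquad t=\frac{\beta^2}{hr}.$$

Then $t\le\eta^2$ and $tg(r)\le\eta^2\rho$. If $\beta<\sqrt h$, the assertion is trivial for large $C$. We therefore assume $\beta\ge\sqrt h$, which implies $r\ge1$.

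Start at a node $x$ within $\kappa h$ of $I$, and run the chain $\xi_s$ with generator

$$\bar L=\tfrac12\big(L_{X_0+rX_1}+L_{X_0-rX_1}\big).$$

By (8), $|\bar L\phi-X_0\phi|\le Chr\|\phi\|_{C^2}$. The proofs of (9) and (10) apply to $\bar L$ and give

$$V(x)\le1-e^{-t}+\eta^2\rho+e^{-t}\,\mathbb EV(\xi_t),\qquad \mathbb E\,d(\xi_s,e^{sX_0}x)^2\le C\beta^2\quad(s\le t). \tag{17}$$

Dynkin's formula for $F(e^{(t-s)X_0}y)$ gives

$$\mathbb EF(\xi_t)=1-e^{t-2\tau}+O(h+\beta^2). \tag{18}$$

For $\psi_s(y)=\psi(e^{(t-s)X_0}y)$ it gives

$$\psi(\xi_t)=\mathcal M_t+O(h+\beta^2),$$

where $\mathcal M$ is a martingale that starts at zero and has the same jumps as $\psi_s(\xi_s)$. These jumps are $O(h)$. By (6), their total rate lies between $cr/h$ and $Cr/h$. Hence $\mathbb E\mathcal M_s^2\le C\beta^2$ and

$$\frac d{ds}\mathbb E\mathcal M_s^4\le Chr\,(\mathbb E\mathcal M_s^2+h^2),$$

so that $\mathbb E\mathcal M_t^4\le C\beta^4$.

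On a sufficiently small fixed ball about $I$, and for $\eta$ small, $\nabla\psi_s$ is as close to $\nabla\psi(I)$ as we wish. By (N), every jump from a node in this ball then changes $\psi_s$ by at least $ch$. By (17), $\xi_s$ lies in the ball with probability at least $1/2$ for each $s\le t$, again for small $\eta$. Consequently $\mathbb E\mathcal M_t^2\ge chrt=c\beta^2$, and Hölder's inequality yields

$$\mathbb E|\mathcal M_t|\ge\frac{(\mathbb E\mathcal M_t^2)^{3/2}}{(\mathbb E\mathcal M_t^4)^{1/2}}\ge c\beta .$$

None of these constants depends on $\eta$. Combining this estimate with (16), (17) and (18), we get

$$V(x)\le1-e^{-2\tau}-c\eta\rho+C\eta^2\rho+C(\mu+\sqrt h).$$

Lemmas 2 and 9 give $S(x)\ge1-e^{-2\tau}-Ch$. Fixing $\eta$ small completes the proof. $\square$

### 5.4 Sharpness of the Error Bound

**Theorem 2.** *Consider the system (12), a scheme satisfying (6) and (N), and the target of Sec. 5.1. There are $c,C,h_0>0$ such that, for all $h\le h_0$ and every penalty $g$,*

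$$c\min\{1,\mu^{2/3}+\gamma\}\le\max_{\mathbf G_h}|V-S|\le C\min\{1,\mu^{2/3}+\gamma\}.$$

*Proof.* The upper bound is Theorem 1. Denote the error by $E$, and suppose first that $\mu\le\mu_0$, where $\mu_0$ is a small constant. At a node $x$ within $\kappa h$ of $U_1$, Lemmas 2, 5 and 8 give

$$E\ge V(x)-S(x)\ge c\mu^{2/3}-C(\gamma+\mu+\sqrt h). \tag{19}$$

If $\gamma\le1$, add to (19) a large fixed multiple of the inequality in Lemma 10. If $\gamma>1$, use that lemma alone. In either case,

$$E\ge c\big(\mu^{2/3}+\min\{1,\gamma\}\big)-C(\mu+\sqrt h).$$

The term $C\mu$ is absorbed when $\mu_0$ is small, and $C\sqrt h$ is absorbed by (5) when $h_0$ is small.

If $\mu>\mu_0$, lower $g$ to zero on $[0,1/\mu_0]$. This lowers $V$. The new penalty has $\mu=\mu_0$ and, by (4), $\gamma\le\sqrt{2h/\mu_0}$ for small $h$. The bound on $V(x)-S(x)$ in (19) now gives $E\ge c$. $\square$

**Corollary.** *In the setting of Theorem 2, let the penalty depend on $h$ in any way.*

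1. *The error tends to zero if and only if $\mu\to0$ and $h/\mu\to0$.*
2. *The error is always at least $ch^{2/5}$.*
3. *Let $g(r)=(r/M)^p$ on $[0,M]$ and $g=\infty$ elsewhere, with $1\le p<\infty$. The smallest error over $M$ is comparable to $h^{2p/(7p-2)}$, and this order is attained at $M=h^{-3p/(7p-2)}$.*
4. *For the hypercube $|v|\le M$ without further penalty, the error tends to zero if and only if $M\to\infty$ and $Mh\to0$. The smallest error is comparable to $h^{2/7}$, and this order is attained at $M=h^{-3/7}$.*

*Proof.* The first two statements follow from (4) and (5). In the third, $1/M\le\mu\le2/M$. Also $\gamma=(Mh)^{p/(2p-1)}$ when $Mh\le1$, and $\gamma\ge1$ otherwise. In the fourth, $\mu=1/M$ and $\gamma=\sqrt{Mh}$. It remains to balance the two terms in Theorem 2. $\square$

## 6. Conclusion

Under (H), the triangulation method of [1] extends to impulsive controls, but at a loss of accuracy. On meshes satisfying (N), an amplitude bound alone has worst case order $2/7$. Charging for the pulse area improves this to $2/5$, and no other penalty on the amplitude improves it further. When the amplitude is too large, the computed time falls below the true minimum, so the scheme reports a speed that the spins cannot achieve.

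Some condition such as (N) is needed for the lower bound. Suppose that the nodes are arranged along cosets $\mathbf Kx$. For $w\in\mathfrak k$, let the rates for $X_0+w$ be the sum of rates for $X_0$ and rates for $w$ that stay within a coset. The mollification of $S$ is constant on cosets, so the proof of Lemma 5 gives $V\ge S-C\sqrt h$ for every penalty. Theorem 1 then gives convergence whenever $\mu\to0$.

Our lower bound says nothing about such adapted meshes, or about nonlocal schemes for the quasivariational formulation in [17]. Hypothesis (H) also excludes three or more spins with local controls and only pair couplings. The sharp orders for those systems are not determined here.
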